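\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{{\mathbf X}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\U}{{\mathbf U}}
\newcommand{\V}{{\mathbf V}}
\newcommand{\W}{{\mathbf W}}
\newcommand{\C}{{\mathbf C}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbf R}}
\newcommand{\SSS}{{\mathbf S}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\uu}{{\mathbf u}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\II}{{\mathcal I}_{\Pr}}

\begin{document}
\title{A Short Proof that the Direct Causes of a Prediction\\ Form Its Markov Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
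\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Bhatia that the \emph{direct causes} of a model's prediction form its unique Markov boundary. The proof shows that two conditions on a set of features, containing the direct causes and being a Markov blanket, both say that the model ignores the other features. It needs no graph separation, do-calculus or independence axioms. It keeps the positivity of the features, on which the original proof relies, and drops the assumption of canonicity. We also show that this positivity cannot be omitted.
\end{abstract}

\section{Introduction}
A predictive model often receives more features than it uses. When the model is a black box, one would like to learn from its inputs and outputs which features it does use. \citet{CB} treat this as a causal question: the model is the mechanism that generates an outcome \(Y\) from features \(\X\), and the features of interest are the \emph{direct causes} of \(Y\) in the sense of \citet{Woodward}. Their main result (their Theorem~8) states that the direct causes form the unique \emph{Markov boundary} of \(Y\) when the data distribution is \emph{canonical}, meaning that some causal graph represents its independencies exactly. This is what allows Markov boundary algorithms to be used for finding direct causes.

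The original proof has two stages. The first (their Proposition~6) assumes \(\Pr(\X)>0\) and uses do-calculus to identify the direct causes with the \emph{strongly relevant} features, those on which \(Y\) depends given all the others~\citep{KJ}. The second identifies the strongly relevant features with the Markov boundary. It passes to a maximal ancestral graph, invokes the description of Markov blankets in~\citep{Yu}, and finishes with weak union, contraction and an argument about active paths. The literature offers two ways to shorten the second stage. One uses the intersection property of independence; see~\citep{Pearl88} and~\citep[Theorem~10]{Nilsson}. The other uses collider paths; see, e.g.,~\citep[Lemma~2]{Li}. Both still need the first stage.

In this work, we replace both stages by one observation. View the model as a table with a row for each input, and let \(\SSS\) be a set of features. The set \(\SSS\) contains the direct causes iff the table ignores the features outside \(\SSS\). It is a Markov blanket iff the table ignores those features \emph{on the inputs that occur}. If \(\Pr(\X)>0\), every input occurs and the two conditions coincide. The first stage of the earlier proofs is just the case in which \(\SSS\) omits one feature. Allowing an arbitrary \(\SSS\) costs one sentence and leaves nothing for a second stage to do.

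The closest precedent we know is due to \citet{ZS}, who show that the interventionist account of causation implies causal minimality for strictly positive distributions, and that this can fail otherwise. Our averaging step appears in the first stage of~\citep{CB}, and changing one coordinate at a time is the classical idea behind the intersection property. Indeed, one could also remove canonicity by combining that property with the first stage. Our contribution is the direct argument, which needs neither result.

We fix terminology in Section~\ref{sec:prelim} and describe the causal model in Section~\ref{sec:model}. Section~\ref{sec:assumptions} presents the main theorem and examines its assumptions. Section~\ref{sec:rule} covers the independence rule of~\citep{CB}, so that all four theorems of that paper can be checked here. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

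\section{Technical Preliminaries}
\label{sec:prelim}
We adopt the setting and notation of~\citep{CB}. There are finitely many variables, each discrete with at least two states. We write \(x\) for a state of a variable \(X\), \(\x\) for an instantiation of a set \(\X\), and \(\x_\SSS\) for the restriction of \(\x\) to \(\SSS\subseteq\X\). The condition \(\Pr(\X)>0\) means that every \(\x\) has positive probability.

\subsection{Causal Models and Interventions}
A \emph{causal graph} has directed edges, which form no cycle, and bidirected edges, which stand for hidden common parents. A \emph{causal model} gives each variable, hidden or not, a table of probabilities conditional on its parents. The induced distribution \(\Pr\) is the product of the tables, with the hidden variables summed out. The intervention \(do(\z)\) deletes the tables of \(\Z\) from the product and sets \(\Z=\z\)~\citep{Pearl09}.

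\subsection{Independencies}
For disjoint sets \(\U,\Z,\V\), we write \(\II(\U,\Z,\V)\) if \(\U\) and \(\V\) are independent given \(\Z\), i.e., if \(\Pr(\V\mid\uu,\z)=\Pr(\V\mid\z)\) whenever \(\Pr(\uu,\z)>0\). The right side is a weighted average of the left side over \(\uu\), and quantities all equal their average iff they equal each other. Hence the definition can be restated as
\begin{equation}
\label{eq:indep}
\II(\U,\Z,\V)\iff \Pr(\V\mid\uu,\z)\text{, where defined, depends only on }\z.
\end{equation}

The following graphical notions play no part in the main proof. A path is \emph{blocked} by \(\Z\) if one of its interior variables is a non-collider in \(\Z\), or a collider (both edges point into it) that is neither in \(\Z\) nor an ancestor of a member of \(\Z\)~\citep{Richardson}. A graph is a \emph{P-MAP} of \(\Pr\) if \(\II(\U,\Z,\V)\) holds exactly when \(\Z\) blocks all paths between \(\U\) and \(\V\). A distribution is \emph{canonical} if some causal graph is a P-MAP of it.

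\subsection{Markov Boundary}
We use the distributional notions of blanket and boundary from~\citep{Pearl88}.
\begin{definition}
\label{def:mb}
Given \(\Pr(\X,Y)\), a set \(\SSS\subseteq\X\) is a \underline{Markov blanket} of \(Y\) if \(\II(\X\setminus\SSS,\SSS,Y)\). It is a \underline{Markov boundary} if, in addition, none of its proper subsets is a Markov blanket.
\end{definition}
A blanket that is contained in every blanket is therefore the unique Markov boundary.

\section{Predictive Models as Causal Mechanisms}
\label{sec:model}
The next two definitions are from~\citep{CB}.
\begin{definition}
\label{def:pred}
A causal graph over features \(\X\) and an outcome \(Y\) is a \underline{predictive graph} if every edge at \(Y\) has the form \(X\rightarrow Y\).
\end{definition}
\begin{definition}
\label{def:cause}
A feature \(X\) is a \underline{direct cause} of \(Y\) if there are a state \(x\) and an instantiation \(\x'\) of the other features with \(\Pr(Y\mid do(x),do(\x'))\neq\Pr(Y\mid do(\x'))\).
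\end{definition}

As in~\citep{CB}, the distribution \(\Pr(\X,Y)\) is always induced by a causal model on a predictive graph. We write \(\C\) for the set of direct causes and \(f(Y\mid\x)\) for the table of \(Y\), regarded as a function of all the features.\footnote{\citet{CB} also assume that the parents of \(Y\) are exactly its direct causes. Our proofs do not use this assumption, and our counterexamples satisfy it.} Since \(Y\) has no children and no hidden parents, \(f\) is the only table that mentions \(Y\), and it factors out of the sum over hidden variables. This gives
\begin{equation}
\label{eq:observe}
\Pr(\x,y)=\Pr(\x)\,f(y\mid\x),
\end{equation}
and likewise under interventions,
\begin{equation}
\label{eq:intervene}
\begin{split}
\Pr(Y\mid do(x),do(\x'))&=f(Y\mid x,\x'),\\
\Pr(Y\mid do(\x'))&=\sum_x \Pr(x\mid do(\x'))\,f(Y\mid x,\x').
\end{split}
\end{equation}

\section{Assumptions for Identifying Direct Causes}
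\label{sec:assumptions}
We first state the main theorem. We then relate it to the two assumptions studied in~\citep{CB}.

\subsection{Positivity}
\begin{theorem}
\label{thm:main}
If \(\Pr(\X)>0\), then \(\SSS\subseteq\X\) is a Markov blanket of \(Y\) iff \(\C\subseteq\SSS\). In particular, \(\C\) is the unique Markov boundary of \(Y\).
\end{theorem}
The reason is that each side of the equivalence says that \(f(Y\mid\x)\) depends only on \(\x_\SSS\). Restricting to canonical distributions gives Theorem~8 of~\citep{CB}, and taking \(\SSS=\X\setminus\{X\}\) gives their Proposition~6. Positivity is required only of the features, so the predictor may be deterministic.

\subsection{Canonicity}
The condition \(\Pr(\X)>0\) is stated in Proposition~6 of~\citep{CB}. Their proof of Theorem~8 rests on that proposition, although the statement of the theorem does not repeat the condition. It has to be read as part of the theorem, since canonicity alone is not enough.
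\begin{proposition}
\label{prop:example}
There is a causal model on a predictive graph whose distribution is canonical and whose direct causes do not form a Markov boundary.
\end{proposition}
To illustrate, let \(A\) record whether a customer has defaulted on a loan and \(B\) whether the customer has ever held one. Since \(A\) never occurs without \(B\), the data cannot distinguish a model that responds to ``\(A\) or \(B\)'' from one that responds to \(B\) alone. Yet \(A\) is a direct cause in the first model only.

In fact, Theorem~\ref{thm:main} covers every distribution that guarantees its conclusion, apart from the trivial case in which no feature can be discarded.
\begin{proposition}
\label{prop:sharp}
Fix \(\Pr(\X,Y)\). The direct causes form the unique Markov boundary in every causal model on a predictive graph that induces \(\Pr\) iff \(\Pr(\X)>0\) or \(\X\) is the only Markov blanket.
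\end{proposition}

One could instead avoid positivity by abandoning Definition~\ref{def:cause} and taking ``direct cause'' to mean ``strongly relevant.'' The theorem then becomes the following known statement, which involves no interventions; see~\citep{TA} for graphs without hidden variables and~\citep[Lemma~2]{Li} for graphs with them. We include the short collider-path proof so that this reading is covered too.
\begin{proposition}
\label{prop:relevant}
Let \(\E\) be the set of features \(X\) for which \(\II(X,\X\setminus\{X\},Y)\) fails. If \(\Pr\) is canonical, then \(\E\) is the unique Markov boundary of \(Y\).
\end{proposition}

\subsection{Weak Faithfulness}
The second assumption of~\citep{CB} refers to the direct causes themselves, so it is not a property of the distribution alone.
\begin{definition}
\label{def:weak}
\underline{Weak faithfulness} holds if \(\II(X,\Z,Y)\) fails for all \(X\in\C\) and \(\Z\subseteq\X\setminus\{X\}\).
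\end{definition}
The next result is their Theorem~10. When \(\Pr(\X)>0\), it is a special case of Theorem~\ref{thm:main}. In general, it follows from the half of our proof that does not use positivity, together with their argument for minimality.
\begin{theorem}
\label{thm:weak}
Under weak faithfulness, \(\C\) is the unique Markov boundary of \(Y\).
\end{theorem}

\section{The Independence Rule}
\label{sec:rule}
\citet{CB} speed up discovery with the following rule (their Theorem~11). The proofs for this section follow theirs, except that~\eqref{eq:indep} removes an appeal to weak union.
\begin{theorem}
\label{thm:rule}
For any distribution and disjoint sets \(\U,\V,\Z,\W\), the independencies \(\II(\U,\Z\cup\W,\V)\) and \(\II(\U\cup\Z,\emptyset,\W)\) imply \(\II(\U,\Z,\V)\).
\end{theorem}

The rule is applied to \emph{adjacency search}. Given a target \(T\), this search starts with the set \(\R\) of all other variables. For \(d=0,1,\dots\), as long as \(d<|\R|\), it runs through each \(W\in\R\) and each \(\Z\subseteq\R\setminus\{W\}\) of size \(d\) in a fixed order, and deletes \(W\) from \(\R\) if \(\II(W,\Z,T)\). It then returns \(\R\). The \emph{I-decomposability rule} skips a test if \(\Z\cup\{W\}\) splits into two non-empty independent sets. We assume that all independencies are decided exactly.\footnote{Canonicity remains useful for efficiency, since it allows such a split to be detected from pairwise tests.}
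\begin{corollary}
\label{cor:search}
For any distribution and target, the I-decomposability rule does not change the output of adjacency search. Under weak faithfulness, the output for the target \(Y\) is \(\C\).
\end{corollary}
The symmetry correction in~\citep{CB} only combines the outputs of such searches for different targets, so it is also unaffected by the rule. We thus obtain their Theorem~13 and Corollary~14, again without canonicity.

\section{Conclusion}
\label{sec:conclusion}
We showed that the direct causes of a prediction form its Markov boundary because both notions describe which features the table of the model depends on. Interventions read every row of this table, while observations read the rows of positive probability. Canonicity is therefore not needed to identify the direct causes. Its role is to support efficient algorithms for finding them.

\begin{thebibliography}{99}
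\bibitem[Chen and Bhatia(2024)]{CB}
Chen, Y., and Bhatia, A. 2024. Modeling and discovering direct causes for predictive models. arXiv:2412.02878.

\bibitem[Kohavi and John(1997)]{KJ}
Kohavi, R., and John, G.~H. 1997. Wrappers for feature subset selection. \emph{Artificial Intelligence} 97:273--324.

\bibitem[Li et~al.(2026)]{Li}
Li, Z.; Xie, F.; Zhang, H.; Chen, M.; Guo, X.; Zhang, H.; and Zhou, S. 2026. Local constraint-based causal discovery in the presence of cycles and latent variables. arXiv:2612.36205.

\bibitem[Nilsson et~al.(2007)]{Nilsson}
Nilsson, R.; Pe\~na, J.~M.; Bj\"orkegren, J.; and Tegn\'er, J. 2007. Consistent feature selection for pattern recognition in polynomial time. \emph{Journal of Machine Learning Research} 8:589--612.

\bibitem[Pearl(1988)]{Pearl88}
Pearl, J. 1988. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

\bibitem[Pearl(2009)]{Pearl09}
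Pearl, J. 2009. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2nd edition.

\bibitem[Richardson(2003)]{Richardson}
Richardson, T. 2003. Markov properties for acyclic directed mixed graphs. \emph{Scandinavian Journal of Statistics} 30(1):145--157.

\bibitem[Tsamardinos and Aliferis(2003)]{TA}
Tsamardinos, I., and Aliferis, C.~F. 2003. Towards principled feature selection: Relevancy, filters and wrappers. In \emph{Ninth International Workshop on Artificial Intelligence and Statistics}.

\bibitem[Woodward(2003)]{Woodward}
Woodward, J. 2003. \emph{Making Things Happen: A Theory of Causal Explanation}. Oxford University Press.

\bibitem[Yu et~al.(2018)]{Yu}
Yu, K.; Liu, L.; Li, J.; and Chen, H. 2018. Mining Markov blankets without causal sufficiency. \emph{IEEE Transactions on Neural Networks and Learning Systems} 29(12):6333--6347.

\bibitem[Zhang and Spirtes(2011)]{ZS}
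Zhang, J., and Spirtes, P. 2011. Intervention, determinism, and the causal minimality condition. \emph{Synthese} 182(3):335--347.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By~\eqref{eq:intervene}, \(X\notin\C\) iff for each \(\x'\) the rows \(f(Y\mid x,\x')\) all equal their average over \(x\), that is, iff changing \(X\) alone never changes \(f\). Two inputs that agree on \(\SSS\) are linked by changing the other features one at a time. Hence
\begin{align*}
\C\subseteq\SSS
&\iff f(Y\mid\x)\text{ depends only on }\x_\SSS\\
&\iff \Pr(Y\mid\x)\text{ depends only on }\x_\SSS
&&\text{by~\eqref{eq:observe} and }\Pr(\X)>0\\
&\iff \SSS\text{ is a Markov blanket}
&&\text{by~\eqref{eq:indep}.}\qedhere
\end{align*}
\end{proof}
Without positivity, \eqref{eq:observe} still gives \(\Pr(Y\mid\x)=f(Y\mid\x)\) wherever the left side is defined, so the forward implications remain valid. Thus \emph{\(\C\) is always a Markov blanket}, a fact we use below.

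\subsection*{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Take binary variables and the predictive graph with edges \(A\rightarrow B\), \(A\rightarrow Y\) and \(B\rightarrow Y\). Let \((A,B)\) be uniform on \(\{(0,0),(0,1),(1,1)\}\). Let \(f(Y{=}1\mid a,b)\) be \(1/4\) if \(a=b=0\) and \(3/4\) otherwise. Changing either feature of \((0,0)\) changes \(f\), so \(\C=\{A,B\}\). On the three inputs that occur, \(f\) depends only on \(b\). Hence \(\II(A,B,Y)\), and \(\C\) is not a minimal blanket.

We check that \(A\rightarrow B\rightarrow Y\) is a P-MAP of \(\Pr\), i.e., that no other non-trivial independence holds. The events \(A=1\) and \(B=0\) are possible but mutually exclusive, both marginally and given \(Y=1\). Changing \(B\) from \(0\) to \(1\) moves the probability of \(Y=1\) from \(1/4\) to \(3/4\), both marginally and given \(A=0\). Also, \(\Pr(Y{=}1\mid A{=}0)=1/2\) while \(\Pr(Y{=}1\mid A{=}1)=3/4\). Finally, since every pair is dependent, no variable is independent of the other two.
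\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
If \(\Pr(\X)>0\), apply Theorem~\ref{thm:main}. If \(\X\) is the only blanket, then it is the unique boundary, and it equals \(\C\) because \(\C\) is a blanket.

Otherwise, some \(\x^*\) has probability zero and \(\X\) is not a Markov boundary. Take a model that induces \(\Pr\), make every feature a parent of \(Y\), and replace the row \(f(Y\mid\x^*)\) by a distribution that differs from all the other rows (there are only countably many). By~\eqref{eq:observe}, \(\Pr\) is unchanged. Changing any one feature of \(\x^*\) now changes \(f\), so \(\C=\X\) in the new model.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:relevant}}
\begin{proof}
By~\eqref{eq:indep}, supersets of blankets are blankets. So if a blanket omits \(X\), then \(\X\setminus\{X\}\) is a blanket and \(X\notin\E\). Hence every blanket contains \(\E\).

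Suppose \(\E\) is not a blanket. Then a P-MAP of \(\Pr\) has a path from \(Y\) to \(\X\setminus\E\) that \(\E\) does not block. Cut this path at its first feature \(X\notin\E\). The remaining interior variables lie in \(\E\), so they are all colliders. The shortened path is therefore not blocked by \(\X\setminus\{X\}\), which gives \(X\in\E\), a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:weak}}
\begin{proof}
We know that \(\C\) is a blanket. If a blanket \(\SSS\) omits a feature \(X\), summing out the other omitted features gives \(\II(X,\SSS,Y)\), so \(X\notin\C\) by weak faithfulness. Hence every blanket contains \(\C\).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rule}}
\begin{proof}
Let \(\Pr(\uu,\z)>0\) and let \(\w\) range over the instantiations with \(\Pr(\w)>0\), so that \(\Pr(\uu,\z,\w)=\Pr(\uu,\z)\Pr(\w)>0\). The two hypotheses give
\[
\Pr(\V\mid\uu,\z)=\sum_{\w}\Pr(\w\mid\uu,\z)\Pr(\V\mid\uu,\z,\w)=\sum_{\w}\Pr(\w)\Pr(\V\mid\z,\w).
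\]
The last sum depends only on \(\z\), so~\eqref{eq:indep} applies.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:search}}
\begin{proof}
Run the search without the rule, and consider the test \(\II(W,\Z,T)\) at which some \(W\) is deleted. Suppose \(\Z\cup\{W\}\) splits into independent sets \(\Z_1\cup\{W\}\) and \(\Z_2\neq\emptyset\). Then \(\II(W,\Z_1,T)\) by Theorem~\ref{thm:rule}. Since \(\R\) only shrinks, \(\Z_1\) was available at depth \(|\Z_1|<|\Z|\), so \(W\) would already have been deleted. The rule therefore skips only tests that leave \(\R\) unchanged, and the two runs agree.

Now let \(T=Y\) and assume weak faithfulness. No member of \(\C\) is ever deleted. If some \(W\notin\C\) survived, then \(|\R|>|\C|\) throughout, so the search would reach depth \(|\C|\) and test \(\II(W,\C,Y)\). This independence holds because \(\C\) is a blanket, so \(W\) would be deleted.
\end{proof}

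\end{document}
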